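\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\bcr}{bcr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Sum-networks with cycles: connectivity conditions\\ and an undirected capacity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sum-network, $m$ sources hold independent uniform vectors over a finite field, and each of $n$ terminals must compute their sum. We study networks with cycles, under codes that may be nonlinear and interactive but follow a fixed schedule. For undirected networks in which every node is a source, we determine the capacity for an arbitrary set of terminals. It is the value of a linear program, it is achieved by adding along spanning trees and then multicasting with a network code, and it has an exponential strong converse. For arbitrary undirected networks with $m,n\ge2$, we show that $\lambda$ edge-disjoint paths from each source to each terminal guarantee rate $\lambda/(4-2/m-2/n)$, which is best possible for every even $\lambda$. For directed networks, we answer the question of Ramamoorthy and Langberg of whether their connectivity conditions survive the presence of cycles. With two sources or two terminals they do not: one path per pair guarantees rate $2/3$ and no more. With three sources and three terminals, two edge-disjoint paths per pair still guarantee capacity at least one, over every finite field.
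\end{abstract}

\begin{IEEEkeywords}
network coding, function computation, sum-networks, cyclic networks, undirected networks.
\end{IEEEkeywords}

\section{Introduction}

We study the delivery of a finite-field sum of independent sources to several terminals, over networks that contain cycles. Links are noiseless and have limited capacity. A link may be directed, or it may be undirected, in which case its two directions share one capacity.

Ramamoorthy and Langberg \cite{RL} asked how many edge-disjoint paths between each source and each terminal are needed for this task. They worked with directed acyclic graphs. One path gives rate one if there are two sources or two terminals. For three sources and three terminals, one path can fail and two suffice. Their closing questions concern more sources and terminals, higher rates, directed cycles and nonzero error probability.

Cycles do not change the capacity of multicast \cite{ACLY}. They matter for sums, because a cycle can place a link both before and after the point where the sum is formed. Such a link must help to compute the sum and also to distribute it. The main issue in this paper is whether coding can make the same symbols do both jobs.

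\subsection{Main Contributions}

Let $S$ and $T$ be the sets of sources and terminals, of sizes $m$ and $n$. The \emph{connectivity} of a network is the smallest max-flow from a source to a terminal distinct from it. We write $C$ for the capacity under arbitrary codes with a fixed schedule and vanishing error probability. All results hold over every finite field, and all our codes are linear and have zero error.

\begin{itemize}
\item[i)] \emph{Capacity of undirected networks in which every node is a source.}\\
For every such network, with edge capacities $c$, and every terminal set,
\begin{equation}\label{eq:formula}
C=\min_{w\ge0}\ \frac{\sum_e c(e)w(e)}{\mst(w)+\bcr(w)}.
\end{equation}
Here $\mst(w)$ is the weight of a minimum spanning tree, and $\bcr(w)$ is the least cost of a unit-rate coded multicast among the terminals. The capacity can be computed in polynomial time, and above it the probability of success decays exponentially. Thus nothing is gained by mixing the computation of the sum with its distribution. An example with two sources shows that this can fail when there are relay nodes.

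\item[ii)] \emph{The rate guaranteed by connectivity in undirected networks, for all $m,n\ge2$.}\\
Every undirected network of connectivity $\lambda$, with or without relays, has
\[
C\ge\frac{\lambda}{4-2/m-2/n}.
\]
For all $m,n\ge2$ and every even $\lambda$, some network attains equality.

\item[iii)] \emph{Directed networks with $\min(m,n)=2$.}\\
When cycles are allowed, connectivity one guarantees $C\ge2/3$, and this is tight.

\item[iv)] \emph{Directed networks with $m=n=3$.}\\
When cycles are allowed, connectivity two still guarantees $C\ge1$.
\end{itemize}

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:model} gives the model and two general lemmas. The capacity theorem is proved in Section~\ref{sec:capacity}, and the example with relays follows in Section~\ref{sec:counter}. Sections~\ref{sec:mn}, \ref{sec:two} and~\ref{sec:three} prove ii), iii) and iv). Section~\ref{sec:disc} lists what remains open.

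\section{Background and Related Work}\label{sec:back}

Most work on sum-networks concerns directed acyclic graphs. Shenvi and Dey \cite{SD} characterized solvability for three sources and three terminals, and Rai, Dey and Shenvi \cite{RDS} bounded the capacity by time sharing. Rai and Dey \cite{RD} showed that solvability is as hard as it is for multiple unicast, and that linear codes can be insufficient. Tripathy and Ramamoorthy \cite{TR} showed that the capacity can depend on the characteristic of the field, and that it can be arbitrarily small at any fixed connectivity.

For undirected networks with one source, the problem is multicast. Its capacity is described by the bidirected cut relaxation of the Steiner tree problem, and coding can beat tree packing \cite{AC,LLL}. Kowshik and Kumar \cite{KK} compared cut-set bounds with aggregation along trees for function computation in undirected graphs.

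The closest work to i) concerns All-Reduce, in which every node is both a source and a terminal. Zhou and Sun \cite{ZS} gave a cut-set upper bound and a reduce-then-broadcast lower bound, and asked whether either can be improved. Optimality results in terms of tree packings and partitions appear in \cite{BC,TCC}, and Sun \cite{Sun} determined the total communication needed by a secure version. When every node is a terminal, \eqref{eq:formula} becomes half the fractional spanning tree packing number, and we claim no novelty for that case. For a general terminal set, trees no longer achieve the capacity, and counting the parts of a partition no longer gives a tight converse (Remark~\ref{rem:general}).

We borrow several tools. Lemma~\ref{lem:entropy} combines the input--output inequality for networks \cite{HKL}, the rectangle property of protocols \cite{KN}, and the change of measure of Tyagi and Watanabe \cite{TW}. That a cut must reveal inputs is a familiar principle in secure computation \cite{DPP}. Our converse was suggested by regarding the sum as a secret key in the sense of \cite{CN}. Section~\ref{sec:mn} uses an averaging argument in the style of Han's inequality \cite{Han}. Section~\ref{sec:three} uses a generic code inside the network \cite{KM} and designs only the encoders and decoders, as in network alignment \cite{DVJM} and function alignment \cite{SGG}.

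\section{Network coding model}\label{sec:model}

A network is a finite loopless graph $G=(V,E)$, directed or undirected, with positive integer capacities $c(e)$. Components are always taken with directions ignored, and we assume that $G$ has one component. A directed edge has one arc and an undirected edge has two opposite arcs. For a function on arcs, its value on an edge or on a set of arcs is the corresponding sum. We write $\delta^-(U)$ and $\delta^+(U)$ for the arcs entering and leaving $U\subseteq V$.

The sets $S,T\subseteq V$ are nonempty and may overlap, and $|S\cup T|\ge2$. The other nodes are \emph{relays}. Let $\F$ be a field with $q$ elements. The sources hold independent uniform inputs $X_s\in\F^L$, and every terminal wants $Z=\sum_{s\in S}X_s$.

A code is a finite sequence of transmissions along arcs, in an order fixed in advance. Each transmission is one symbol of $\F$. It is an arbitrary function of the sender's input, if any, and of the symbols the sender has already received. At the end each terminal outputs an estimate of $Z$. Let $\ell(a)$ be the number of symbols sent on arc $a$. The code is an $(L,N)$ code, of rate $L/N$, if $\ell(e)\le Nc(e)$ for every edge $e$. It \emph{succeeds} when all the estimates are correct. The capacity $C$ is the supremum of the limiting rates of sequences of codes with $N\to\infty$ and success probability tending to one.

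Randomization does not help, since one can fix the best outcome of the random choices. A code in the usual clocked model, where $e$ carries $c(e)$ symbols in each of $N$ steps, is an $(L,N)$ code. Conversely, many copies of a zero-error code can be pipelined with vanishing loss of rate. So our results also hold in the clocked model.

A linear code is an acyclic linear circuit. Reversing all its wires gives a linear code on the reversed arcs, with the same loads and the transposed transfer matrix \cite[Sec.~IV]{RD}. We call this \emph{transposition}. It turns a zero-error code for the sum into one for the reversed network, with $S$ and $T$ exchanged.

\subsection{Two-phase codes}

A two-phase code first computes a block of the sum at each node $v$, at rate $\rho(v)$, and then multicasts all the blocks. Let $R^*$ be the largest $R$ for which there are $\rho\ge0$ on nodes and $x,y\ge0$ on arcs with $\rho(V)=R$ and
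\begin{align}
x(\delta^+(U))&\ge R-\rho(U) &&\text{whenever } U\cap S\ne\emptyset,\label{eq:x}\\
y(\delta^-(U))&\ge R-\rho(U) &&\text{whenever } U\cap T\ne\emptyset,\label{eq:y}\\
x(e)+y(e)&\le c(e) &&\text{for all } e\in E.\label{eq:c}
\end{align}
By the max-flow min-cut theorem, \eqref{eq:x} and \eqref{eq:y} can be expressed with one flow for each source and each terminal. Hence $R^*$ is the value of a linear program of polynomial size. The next lemma is a standard consequence of the multicast theorem.

\begin{lemma}\label{lem:twophase}
In every network, zero-error linear codes over $\F$ attain rates arbitrarily close to $R^*$.
\end{lemma}
\begin{IEEEproof}
Take a rational optimal solution, and an integer $k$ that clears its denominators. By \eqref{eq:y}, each terminal is reached by $kR^*$ paths, of which $k\rho(v)$ start at $v$, that use each arc $a$ at most $ky(a)$ times. Unroll the network over $J+|V|$ time steps. The resulting acyclic graph contains $J$ shifted copies of these paths. The multicast theorem for several sources \cite{KM} then gives a linear code, over any large enough extension of $\F$, that delivers $Jk\rho(v)$ symbols from each $v$ to every terminal. Its loads are at most $(J+|V|)ky$.

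Do the same with $x$ in the reversed graph, taking $S$ as the set of receivers, and transpose the code. Each node $v$ then obtains its block of the sum. Run this code first and the multicast second, and expand all symbols in a basis over $\F$. The rate is $JR^*/(J+|V|)$.
\end{IEEEproof}

\subsection{Two inequalities for arbitrary codes}

Fix a code with success probability $\pi>0$, and put
\[
\Delta=\log_q(1/\pi),\qquad L'=L-2\Delta.
\]
Let $P_0$ be the uniform law of the inputs, and let $P$ be $P_0$ conditioned on success. \emph{All entropies are computed under $P$, in base $q$.} For $B\subseteq E$, let $M_B$ be the list of symbols sent on the edges of $B$. For $U\subseteq V$, let $E_U$ be the set of edges with at least one end in $U$, and let $Y_U$ consist of $M_{E_U}$ and the inputs in $U$. Put $\chi(U)=1$ if $U$ contains a terminal, and $\chi(U)=0$ otherwise.

\begin{lemma}\label{lem:entropy}
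For every $U\subseteq V$,
\begin{equation}\label{eq:view}
\ell(\delta^-(U))\ \ge\ \chi(U)L'+H(Y_U\mid Z)-L|U\cap S|.
\end{equation}
If exactly $p$ components of $G-B$ contain a source, then
\begin{equation}\label{eq:parts}
H(M_B\mid Z)\ \ge\ (p-1)L'.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $P\le q^{\Delta}P_0$ and $D(P\|P_0)=\Delta$. So a variable that is uniform on $\F^k$ under $P_0$ has entropy at least $k-\Delta$. In particular $H(Z)\ge L'$.

By induction along the schedule, the inputs in $U$ and the symbols entering $U$ determine $Y_U$. Hence $H(Y_U)\le L|U\cap S|+\ell(\delta^-(U))$. If $U$ contains a terminal, then $Y_U$ determines $Z$, so $H(Y_U)=H(Z)+H(Y_U\mid Z)$. Otherwise we use $H(Y_U)\ge H(Y_U\mid Z)$. This proves \eqref{eq:view}.

For \eqref{eq:parts} we may assume $p\ge2$. Number the components that contain sources as $W_1,\dots,W_p$, so that some terminal lies outside $W_1\cup\dots\cup W_{p-1}$. Let $Z_i$ be the sum of the inputs in $W_i$. Fix $i<p$, and write $X'$ for the inputs in $W_i$ and $X''$ for the others.

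Given a possible value $\mu$ of $M_B$, we can simulate the nodes of $W_i$ from $X'$ alone, reading the symbols that arrive from outside from $\mu$. We can likewise simulate the remaining nodes from $X''$. By induction along the schedule, $M_B=\mu$ exactly when both simulations send on $B$ the symbols that $\mu$ prescribes. The event $M_B=\mu$ is therefore a product set, and under $P_0$ the variables $X'$ and $X''$ are independent given $M_B$. The chain rule for divergence now gives
\[
I(X';X''\mid M_B)\le D(P\|P_0)=\Delta .
\]
The pair $(X'',M_B)$ determines the output of a terminal outside $W_i$. Under $P$ it thus determines $Z$, and hence $Z_i$. So $H(Z_i\mid M_B)=I(Z_i;X''\mid M_B)\le\Delta$. Finally, $(Z_1,\dots,Z_{p-1},Z)$ is uniform under $P_0$, and so
\[
H(M_B\mid Z)\ge H(Z_1,\dots,Z_{p-1}\mid Z)-(p-1)\Delta\ge(p-1)L-p\Delta\ge(p-1)L'.
\]
\end{IEEEproof}

\section{Undirected networks in which every node is a source}\label{sec:capacity}

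Fix a terminal $r$. A \emph{unit multicast} is a function $y\ge0$ on arcs such that $y(\delta^-(U))\ge1$ for every $U$ that meets $T$ and omits $r$. For edge weights $w\ge0$, let $\bcr(w)$ be the least value of $\sum_ew(e)y(e)$ over unit multicasts.

\begin{theorem}\label{thm:capacity}
Let $G$ be undirected, let $S=V$, and let $T$ be any nonempty set of nodes. Then $C=R^*$, and this value is given by \eqref{eq:formula}, where the minimum is over weights with nonzero denominator. Moreover, every $(L,N)$ code succeeds with probability at most
\[
q^{-(L-NC)/(2+4mC)}.
\]
\end{theorem}

The proof extracts a two-phase solution from an arbitrary code, in three steps. We first find a packing of spanning trees that is dominated by the entropies of the messages given the sum. We then subtract these trees from the loads and show that the remainder satisfies the cut conditions for multicast. The remainder may be negative on some arcs, and the last step repairs this with a circulation.

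We use three classical results, all of which can be found in \cite{Sch}.
\begin{itemize}
\item \emph{Frank's sandwich theorem.} If $h_0\le h$ are functions on the subsets of $E$ that vanish on $\emptyset$, with $h_0$ supermodular and $h$ submodular, then some $z\in\mathbb{R}^E$ satisfies $h_0(B)\le z(B)\le h(B)$ for all $B$.
\item \emph{The Tutte--Nash-Williams theorem, in fractional form.} Let $z\ge0$. If, for every $p$, the edges crossing each partition of $V$ into $p$ parts have $z$-weight at least $p-1$, then $z$ dominates a convex combination of spanning trees.
\item \emph{Hoffman's theorem.} Let each arc of a digraph have a real lower bound that does not exceed its upper bound. A circulation within these bounds exists if, for every node set, the lower bounds entering it total at most the upper bounds leaving it.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:capacity}]
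Let $\mathcal{P}\subseteq\mathbb{R}^E$ consist of the vectors that dominate the sum of a convex combination of spanning trees and a unit multicast. Let $R_0$ be the largest $R$ with $c/R\in\mathcal{P}$. The set $\mathcal{P}$ is an upward closed polyhedron on which the minimum of $w\ge0$ is $\mst(w)+\bcr(w)$. By duality, $R_0$ is the right side of \eqref{eq:formula}. Orienting the trees towards $r$ and placing all of $\rho$ at $r$ shows that $R_0\le R^*$, and Lemma~\ref{lem:twophase} gives $R^*\le C$.

It remains to prove that every $(L,N)$ code with $\pi>0$ satisfies
\begin{equation}\label{eq:goal}
L-2\Delta\le(N+4m\Delta)R_0.
\end{equation}
This gives $C\le R_0$, and solving for $\Delta$ gives the bound on $\pi$. We may assume $L'>0$.

\emph{Step 1: finding the trees.} The function $h(B)=H(M_B\mid Z)$ is submodular. Let $p(B)$ be the number of components of $G-B$. It equals $m$ minus the rank of $E\setminus B$ in the graphic matroid, so $h_0(B)=(p(B)-1)L'$ is supermodular. Every component contains a source, so \eqref{eq:parts} says that $h_0\le h$.

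Take $z$ from the sandwich theorem. Since $z(B)\ge h_0(B)\ge0$, the vector $z/L'$ dominates a convex combination of spanning trees. Orient these trees towards $r$, and let $x$ be $L'$ times the resulting combination. Then
\begin{equation}\label{eq:dom}
x(B)\le H(M_B\mid Z)\qquad\text{for all }B\subseteq E.
\end{equation}
In particular, $x(e)\le\ell(e)$ for each edge $e$.

\emph{Step 2: subtracting the trees.} Let $\rho$ place mass $L'$ at $r$. An arc of an edge in $E_U$ either has its tail in $U$ or enters $U$. In each oriented tree, every node other than $r$ is the tail of exactly one arc. Therefore
\[
x(E_U)=L'|U|-\rho(U)+x(\delta^-(U)).
\]
By \eqref{eq:dom} we have $H(Y_U\mid Z)\ge x(E_U)$. Substituting in \eqref{eq:view} gives
\[
\ell(\delta^-(U))-x(\delta^-(U))\ \ge\ \chi(U)L'-\rho(U)-2\Delta|U|.
\]
Put $g(a)=\ell(a)-x(a)+2m\Delta$ for every arc $a$. At least one arc enters each nonempty proper subset of $V$. Hence, for every $U$,
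\begin{equation}\label{eq:g}
g(\delta^-(U))\ \ge\ \chi(U)L'-\rho(U)\ \ge\ 0,
\end{equation}
where the last inequality holds because $r$ is a terminal.

\emph{Step 3: removing negative values.} Choose a reference direction $uv$ for each edge, and give it the lower bound $-g(uv)$ and the upper bound $g(vu)$. These bounds are consistent because $x(e)\le\ell(e)$. Hoffman's condition for $U$ is exactly $g(\delta^-(U))\ge0$. So there is a circulation $f$ within the bounds. Extend it to the opposite arcs by $f(vu)=-f(uv)$, and put $y=g+f$.

Then $y\ge0$, and $y$ has the same value as $g$ on every edge and on every set $\delta^-(U)$. By \eqref{eq:g}, $y/L'$ is a unit multicast. Finally,
\[
x(e)+y(e)=\ell(e)+4m\Delta\le(N+4m\Delta)c(e).
\]
Thus $(N+4m\Delta)c/L'\in\mathcal{P}$, which is \eqref{eq:goal}.
\end{IEEEproof}

\begin{remark}\label{rem:general}
A partition into $p$ parts, $k$ of which contain terminals, must be crossed by capacity at least $(p+k-2)C$. For $T=V$ these bounds determine $C$. In general they do not. On a unit-capacity cycle of even length $m$ with two opposite terminals they give only $C\le1$. The capacity is $2m/(3m-2)$, by \eqref{eq:formula} with $w=1$ and Theorem~\ref{thm:mn} below. Nor can the second phase always be carried out by routing, since $\bcr(w)$ can be smaller than the weight of every Steiner tree \cite{AC}.
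\end{remark}

\begin{remark}\label{rem:reverse}
In an undirected network, exchanging $S$ and $T$ does not change $R^*$. By transposition, $R^*$ is therefore the capacity under zero-error \emph{linear} codes whenever $T=V$ and $S$ is arbitrary.
\end{remark}

\section{Insufficiency of two-phase codes in the presence of relays}\label{sec:counter}

The hypothesis $S=V$ cannot be dropped from Theorem~\ref{thm:capacity}, even for two sources. Take the undirected network with sources $s,t_0$, terminals $t_0,t_1,t_2,t_3$, relays $u_1,u_2,u_3$, and the following edges. The weights $w$ are used in the analysis.
\[
\begin{array}{c|cccccc}
\text{edge}&t_iu_j\ (i,j\in\{1,2,3\},\ i\ne j)&u_1u_3,\ u_2u_3&su_1,\ su_2&u_3t_0&t_0t_3&st_0\\\hline
c&1&1&1&1&2&1\\
w&2&2&1&4&4&7
\end{array}
\]

Rate $2$ is achieved by repeating the following round. At its start, $t_0$ knows two symbols $z_1,z_2$ of the sum (zeros in the first round), and $s$ has two new input symbols $a,b$. Node $t_0$ sends $z_1,z_2$ to $t_3$, which sends $z_1$ through $u_1$ to $t_2$, and $z_2$ through $u_2$ to $t_1$. Node $s$ sends $a$ to $u_1$ and $u_2$, and $b$ to $t_0$. For $i=1,2$, relay $u_i$ sends $a+z_i$ to $u_3$. Then $u_3$ sends $z_1-z_2$ to $t_1$ and $t_2$, and $a+z_1$ to $t_0$. All terminals now know $z_1,z_2$. Node $t_0$ also knows $a,b$, so it can form the next two symbols of the sum.

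Now take any solution of \eqref{eq:x}--\eqref{eq:c}. If $U$ separates the two sources, adding \eqref{eq:x} for $U$ and its complement shows that $x$ has total at least $R$ across this cut. The $w$-distance between the sources is $7$. Integrating over the balls around $s$ gives $\sum_ew(e)x(e)\ge7R$.

To bound $y$, let $\mathbf e_0,\dots,\mathbf e_3$ be the standard basis of $\mathbb{R}^4$, and set
\[
\psi(t_j)=4\mathbf e_j,\qquad \psi(u_i)=2(\mathbf e_1+\mathbf e_2+\mathbf e_3-\mathbf e_i),\qquad \psi(s)=\mathbf e_1+\mathbf e_2+2\mathbf e_3.
\]
The coordinates of each $\psi(v)$ add up to $4$. Along either arc of an edge $e$, the increases of the coordinates total at most $w(e)$. Apply \eqref{eq:y} to $\{v:\psi_j(v)>\theta\}$, integrate over $0\le\theta<4$, and sum over $j$. This gives $\sum_ew(e)y(e)\ge16R-4R$. Since $\sum_ew(e)c(e)=37$, we conclude that
\[
R^*\le37/19<2\le C.
\]

\section{Undirected networks with $m$ sources and $n$ terminals}\label{sec:mn}

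Although two-phase codes are not optimal in every undirected network, they give the best guarantee that can be stated in terms of an even connectivity.

\begin{theorem}\label{thm:mn}
Let $m,n\ge2$. Every undirected network with $m$ sources, $n$ terminals and connectivity at least $\lambda$ has
\[
C\ge\frac{\lambda}{4-2/m-2/n}.
\]
For every even $\lambda$, equality holds in some such network in which $S$ and $T$ are disjoint.
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Let $R$ be the stated rate. Let $\sigma$ and $\tau$ be the uniform distributions on $S$ and $T$. For each of the $mn$ pairs take a flow of value $\lambda$ from the source to the terminal, or the zero flow if they coincide. The average $f$ of these flows, written with $f(vu)=-f(uv)$, satisfies $f(\delta^-(U))=\lambda(\tau(U)-\sigma(U))$ and respects the capacities. Put $\rho=R(\sigma+\tau)/2$, and for each arc $a$ of an edge $e$ put
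\[
x(a)=\frac R\lambda\Big[\Big(1-\frac1m\Big)c(e)+\frac{f(a)}2\Big],\qquad
y(a)=\frac R\lambda\Big[\Big(1-\frac1n\Big)c(e)+\frac{f(a)}2\Big].
\]
These are nonnegative because $m,n\ge2$, and \eqref{eq:c} holds with equality. If $c_U$ denotes the capacity of the cut around $U$, then
\[
y(\delta^-(U))+\rho(U)=R\Big[\Big(1-\frac1n\Big)\frac{c_U}{\lambda}+\tau(U)\Big].
\]
This is at least $R$ if $U\supseteq T$. If $U$ contains some but not all terminals, it separates some source from some terminal. Then $c_U\ge\lambda$ and $\tau(U)\ge1/n$, and the expression is again at least $R$. This proves \eqref{eq:y}, and \eqref{eq:x} is symmetric. Now apply Lemma~\ref{lem:twophase}.

\emph{Converse.} Let $K=2mn$, and take the cycle on $\mathbb{Z}_K$ with edges $e_v=\{v-1,v\}$ of capacity $\lambda/2$. Put $a=K/m$ and $b=K/n$. The sources are the nodes congruent to $0$ modulo $a$, and the terminals are those congruent to $1$ modulo $b$.

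Fix an $(L,N)$ code. For $k\ge1$ let $I(v,k)=\{v,\dots,v+k-1\}$ and $Y_{v,k}=Y_{I(v,k)}$. Let $Y_{v,0}=M_{\{e_v\}}$, and define
\[
\phi(k)=\frac1K\sum_{v}H(Y_{v,k}\mid Z),\qquad 0\le k\le K-a.
\]
The lists $Y_{v,k}$ and $Y_{v+1,k}$ both contain $Y_{v+1,k-1}$, and together they form $Y_{v,k+1}$. Submodularity gives $2\phi(k)\ge\phi(k-1)+\phi(k+1)$, so $\phi$ is concave.

The $m$ edges $e_v,e_{v+a},\dots,e_{v+K-a}$ separate all the sources, and their symbols are part of $Y_{v,K-a}$. By \eqref{eq:parts} and subadditivity,
\[
\phi(0)\ge\frac{m-1}{m}L',\qquad \phi(K-a)\ge(m-1)L'.
\]
We have $b\le K/2\le K-a$. Interpolating between these two bounds yields
\[
\phi(b)\ge\Big(1-\frac1m\Big)\Big(1+\frac mn\Big)L'.
\]
Each interval $I(v,b)$ contains a terminal, and on average it contains $m/n$ sources. Each arc enters exactly one of these $K$ intervals. Averaging \eqref{eq:view} over them gives
\[
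\frac{N\lambda}{2}\ \ge\ L'+\phi(b)-\frac mnL\ \ge\ \Big(2-\frac1m-\frac1n\Big)L'-\frac{2m}{n}\Delta .
\]
Since $\Delta\to0$ as $\pi\to1$, we obtain $C\le R$.
\end{IEEEproof}

\begin{remark}
Four edge-disjoint paths per pair thus give rate one in every undirected network, and three suffice when $1/m+1/n\ge1/2$. For $m,n\ge2$, two suffice only when $m=n=2$. Three do not always suffice: for $K_{3,3}$ with $S=T=V$, \eqref{eq:formula} gives $C\le9/10$.
\end{remark}

\section{Directed networks with two sources or two terminals}\label{sec:two}

From now on $G$ is directed and may contain cycles.

\begin{theorem}\label{thm:two}
Let $\min(m,n)=2$. Every directed network with $m$ sources, $n$ terminals and connectivity at least one has $C\ge2/3$. For each such $m$ and $n$, some network of connectivity one has $C=2/3$.
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Our code is linear, so by transposition we may assume $m=2$. We apply the greedy rule of \cite{RL} to the strongly connected components, in topological order. The nodes of a component $W$ will learn the sum of those inputs whose sources reach $W$, and will send it on all arcs leaving $W$.

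If no source reaches $W$, there is nothing to do. If some node of $W$ can already compute the required sum, it sends it along an out-tree of $W$. This uses $L$ symbols per arc. In the remaining case both sources reach $W$, one node of $W$ holds $X_1$, and another holds $X_2$. Regard these two nodes as the sources of the network $W$, and all its nodes as terminals. Put $\rho=1/3$ at each of the two nodes, and $x=1/3$, $y=2/3$ on every arc. Since $W$ is strongly connected, \eqref{eq:x}--\eqref{eq:c} hold with $R=2/3$. Apply Lemma~\ref{lem:twophase}, repeating the codes of the different components to give them a common length.

\emph{Converse.} Take the cycle $a_1\to b_1\to a_2\to b_2\to a_1$, together with arcs $s_i\to a_i$ and $b_i\to t_i$ for $i=1,2$. Any further source gets an arc to $a_1$, and any further terminal gets an arc from $b_1$. All capacities are one. Let $e_i$ be the arc $a_i\to b_i$. It is the only arc entering $\{b_i,t_i\}$, so \eqref{eq:view} gives $N\ge L'+H(M_{\{e_i\}}\mid Z)$. Deleting $e_1$ and $e_2$ leaves two components that contain sources. Adding the two inequalities and using \eqref{eq:parts}, we get $2N\ge3L'$.
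\end{IEEEproof}

\section{Directed networks with three sources and three terminals}\label{sec:three}

\begin{theorem}\label{thm:three}
Every directed network with three sources, three terminals and connectivity at least two has $C\ge1$, over every finite field.
\end{theorem}

The acyclic proof in \cite{RL} uses the fact that the paths into a node share no edge with the paths out of it. We proceed differently. We run a generic linear code with delays, which turns the network into a $3\times3$ array of invertible $2\times2$ matrices. We show that such an array has one special property. We then show that this property alone allows the sources and terminals to align the sum.

\subsection{The generic transfer matrix}

Split all edges into arcs of unit capacity. Add two virtual input arcs entering each source, and two virtual output arcs leaving each terminal. Let $\Xi$ be the matrix, indexed by arcs, whose $(f,e)$ entry is an indeterminate $\xi_{fe}$ if $e$ enters the node that $f$ leaves, and is zero otherwise. Put
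\[
\Gamma=(I-\Xi)^{-1}=I+\Xi+\Xi^2+\cdots.
\]
Its entries are rational functions over $\F$ and also formal power series. The entry $\Gamma_{fe}$ is nonzero if there is a path from $e$ to $f$.

Let $H_{ji}$ be the $2\times2$ block of $\Gamma$ from the input arcs of $s_i$ to the output arcs of $t_j$. It is invertible over $\F(\xi)$. Indeed, it becomes the identity if we set $\xi=1$ along two edge-disjoint paths and $\xi=0$ elsewhere.

\begin{lemma}\label{lem:generic}
The matrices $H_{ji}$ have the following property.
\begin{equation}\label{eq:prop}
\text{If }H_{ji}^{-1}H_{ji'}\text{ and }H_{j'i}^{-1}H_{j'i'}\text{ are proportional, then they are equal.}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may take $i=j=1$ and $i'=j'=2$. Put $P_j=H_{j1}^{-1}H_{j2}$, and suppose $P_1=\gamma P_2$ with $\gamma\in\F(\xi)$, necessarily nonzero. Let the row vector $a_i(e)$ be the block of $\Gamma$ from the inputs of $s_i$ to the arc $e$. Let the column vector $b_j(f)$ be the block from $f$ to the outputs of $t_j$, and put $\beta_j(f)=H_{j1}^{-1}b_j(f)$.

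Write $\partial$ for the derivative with respect to $\xi_{fe}$. Then $\partial H_{ji}=b_j(f)a_i(e)$, so $\partial P_j=\beta_j(f)\big(a_2(e)-a_1(e)P_j\big)$. Differentiating $P_1=\gamma P_2$ gives
\begin{equation}\label{eq:diff}
\big(\beta_1(f)-\gamma\beta_2(f)\big)a_2(e)-\gamma\big(\beta_1(f)-\beta_2(f)\big)a_1(e)P_2=(\partial\gamma)P_2.
\end{equation}
The right side is zero or invertible. So the left side vanishes whenever its rank is at most one.

Take a path from an input arc of $s_1$ to an output arc of $t_1$. The vector $a_2$ is zero on its first arc and nonzero on its last. Hence it has consecutive arcs $e,f$ with $a_2(e)=0$ and $a_2(f)\ne0$. Because they lie on the path, $a_1(e)\ne0$ and $\beta_1(f)\ne0$. Equation \eqref{eq:diff} for $(f,e)$ now forces $\beta_1(f)=\beta_2(f)$.

Since $a_2(f)\ne0$, some arc $e'$ entering the tail of $f$ has $a_2(e')\ne0$. For $(f,e')$, the left side of \eqref{eq:diff} is $(1-\gamma)\beta_1(f)a_2(e')$. It must vanish, so $\gamma=1$.
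\end{IEEEproof}

\subsection{Aligning the sum}

\begin{lemma}\label{lem:align}
Let $\K$ be an algebraically closed field. Let $H_{ji}$, $1\le i,j\le3$, be invertible $2\times2$ matrices over $\K$ that satisfy \eqref{eq:prop}. Then there are row vectors $u_j$ and column vectors $v_i$ such that $u_jH_{ji}v_i=1$ for all $i$ and $j$.
\end{lemma}
\begin{IEEEproof}
We use two facts repeatedly. A $2\times2$ matrix that is not scalar has at most two eigendirections. An affine line in $\K^2$ that misses the origin contains vectors in infinitely many directions.

\emph{Case 1: the matrices in \eqref{eq:prop} are proportional for some $i\ne i'$ and $j\ne j'$.} After renumbering, $P_j=H_{j1}^{-1}H_{j2}$ satisfies $P_1=P_2$. By \eqref{eq:prop}, $P_3$ is either equal to $P_1$ or not proportional to it. So we can choose $v_2\ne0$ such that $P_3v_2$ is equal to or independent of $v_1=P_1v_2$. Some $u_3$ then takes the value $1$ on both $H_{31}v_1$ and $H_{32}v_2$. On the line $u_3H_{33}v_3=1$, choose $v_3$ so that $H_{j3}v_3$ is independent of $H_{j1}v_1=H_{j2}v_2$ for $j=1,2$. The required $u_1$ and $u_2$ now exist.

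\emph{Case 2: they are not proportional for any $i\ne i'$ and $j\ne j'$.} For nonzero column vectors $w_1,w_2,w_3$, define a $3\times3$ matrix $Q$ by
\[
Q_{ji}=\det\big(H_{j,i+1}w_{i+1},\ H_{j,i+2}w_{i+2}\big),
\]
with source indices taken modulo $3$. Cramer's rule gives $\sum_iQ_{ji}H_{ji}w_i=0$. If row $j$ of $Q$ is nonzero, this is the only linear relation among these three vectors, up to scale.

Suppose that $Q$ is singular, has no zero row, and has no two dependent columns. Then $Q\tau=0$ for a vector $\tau$ with no zero entry. For each $j$ there is thus a $u_j$ with $u_jH_{ji}w_i=\tau_i$ for all $i$, and $v_i=w_i/\tau_i$ completes a solution. We may therefore assume that no such $w_1,w_2,w_3$ exist.

Regard $(w_1,w_2,w_3)$ as a point of $(\PP^1)^3$. Row $j$ vanishes exactly when the three vectors $H_{ji}w_i$ are parallel. This defines an irreducible curve $\mathcal{C}_j$ that projects onto each factor. Let $\Sigma$ be an irreducible component of $\{\det Q=0\}$ that contains $\mathcal{C}_1$. It has dimension at least two, so it is not contained in the three curves. By our assumption and irreducibility, two fixed columns of $Q$ are dependent on all of $\Sigma$. Renumber the sources so that these are columns $1$ and $3$.

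Changes of basis at the sources and terminals preserve the hypotheses and the conclusion. So we may assume
\[
H_{j1}=A_j,\qquad H_{j2}=I,\qquad H_{j3}=B_j,\qquad A_1=B_1=I.
\]
In Case 2 the three matrices $A_j$ are pairwise nonproportional. The same holds for the $B_j$, and for the $B_j^{-1}A_j$.

\emph{A common linear relation.} Let $u$ be the row vector $\det(\,\cdot\,,w_2)$. Columns $3$ and $1$ of $Q$ are $(uA_jw_1)_j$ and $-(uB_jw_3)_j$. For all but finitely many directions $u$, the vectors $uA_j$ are pairwise independent, and so are the vectors $uB_j$. Fix such a $u$. As $w_1$ varies, column $3$ parametrizes a plane in $\K^3$ bijectively, and the normal of this plane has no zero entry. The same holds for $w_3$ and column $1$.

If the two planes were different, the columns would be dependent for only one pair of directions $(w_1,w_3)$. But the fibre of $\Sigma$ over $w_2$ is nonempty, since it meets $\mathcal{C}_1$, and so it has dimension at least one. The planes therefore coincide. Their normal $\nu=\nu(u)$, scaled so that $\nu_3=1$, has no zero entry and satisfies
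\[
\sum_j\nu_j\,uA_j=\sum_j\nu_j\,uB_j=0.
\]
Subtracting gives $\nu_2\,u(A_2-B_2)+u(A_3-B_3)=0$.

Suppose that $(A_2-B_2)v=0$ for some $v\ne0$. As the last identity holds for almost every $u$, also $(A_3-B_3)v=0$. Thus $A_jv=B_jv$ for all $j$. Take $v_1=v_3=v$, and take $v_2$ independent of each $A_jv$. Then all the $u_j$ exist.

So suppose that $A_2-B_2$ is invertible. Almost every $u$ is a left eigenvector of $(A_3-B_3)(A_2-B_2)^{-1}$, with eigenvalue $-\nu_2$. This matrix is therefore scalar, and $\nu_2$ does not depend on $u$. In the same way, $u(\nu_2A_2+A_3)=-\nu_1u$ shows that $\nu_1$ does not depend on $u$. Hence
\begin{equation}\label{eq:relation}
\sum_j\nu_jA_j=\sum_j\nu_jB_j=0,\qquad \nu_1\nu_2\nu_3\ne0.
\end{equation}

\emph{A solution under \eqref{eq:relation}.} Let $\Phi_j$ be the matrix with columns $A_jw_1$ and $B_jw_3$, and put $d_j=\det\Phi_j$. The bilinear equation $\sum_j\nu_jd_j=0$ has infinitely many solutions $(w_1,w_3)$ in $\PP^1\times\PP^1$. Only finitely many pairs make two of the $d_j$ vanish, because the $B_j^{-1}A_j$ are pairwise nonproportional. Only finitely many make $\Phi_1$ and $\Phi_2$ proportional, because $A_2$ and $B_2$ are not scalar. Choose a solution outside these finite sets. The adjugate is linear on $2\times2$ matrices, so we have
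\begin{equation}\label{eq:adj}
\sum_j\nu_jd_j=0,\qquad\sum_j\nu_j\adj\Phi_j=0.
\end{equation}
It suffices to find a row vector $\tau=(\tau_1,\tau_3)$ with nonzero entries, and vectors $u_j$ and $v_2$, such that $u_j\Phi_j=\tau$ and $u_jv_2=1$ for all $j$. We can then take $v_1=w_1/\tau_1$ and $v_3=w_3/\tau_3$.
\begin{itemize}
\item[a)] Suppose that no $d_j$ vanishes. Put $u_j=\tau\Phi_j^{-1}$, choosing $\tau$ with nonzero entries so that $u_1$ and $u_2$ are independent. Solve $u_1v_2=u_2v_2=1$. By \eqref{eq:adj}, $\sum_j\nu_jd_ju_j=0$, and the coefficients are nonzero and add up to zero. So $u_3v_2=1$.
\item[b)] Suppose that $d_k=0$ for exactly one $k$. Let $\tau$ span the row space of $\Phi_k$. Its entries are nonzero because both columns of $\Phi_k$ are, and $\tau\adj\Phi_k=0$. By \eqref{eq:adj}, the two vectors $u_j=\tau\Phi_j^{-1}$ with $j\ne k$ are equal. On the line $u_k\Phi_k=\tau$, choose $u_k$ independent of them. The equations $u_jv_2=1$ then have a solution.
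\end{itemize}
\end{IEEEproof}

\subsection{The code}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}]
By Lemma~\ref{lem:generic}, we may apply Lemma~\ref{lem:align} over the algebraic closure of $\F(\xi)$. The entries of the $u_j$ and $v_i$ lie in an extension of $\F(\xi)$ of some finite degree $d$. Replace each entry by its $d\times d$ multiplication matrix, and clear denominators. This gives matrices $U_j,V_i$ over $\F[\xi]$ and a nonzero $g\in\F[\xi]$ with
\[
U_j(H_{ji}\otimes I_d)V_i=gI_d\qquad\text{for all }i,j.
\]
This is an identity of formal power series. Substitute $\xi_{fe}=D^{k_{fe}}$, where $D$ is the delay variable, and the positive integers $k_{fe}$ are chosen so that $g$ remains nonzero. Distinct powers of a large integer will do.

Each arc now carries one vector of $\F^d$ per step. The stream on an arc $f$ is the sum, over the arcs $e$ entering its tail, of the stream on $e$ delayed by $k_{fe}$ steps. This rule is causal. Source $s_i$ writes its input as a polynomial $X_i(D)$ of degree less than $J$ with coefficients in $\F^d$, and feeds $V_iX_i(D)$ to its input arcs. Terminal $t_j$ applies $U_j$ to its output arcs and obtains $g(D)\sum_iX_i(D)$. The first $J+\deg g$ coefficients of this stream determine the sum. We thus have a zero-error code of rate $J/(J+\deg g)$, which tends to one.
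\end{IEEEproof}

\section{Discussion and Future Work}\label{sec:disc}

In an undirected network in which every node is a source, the capacity is given by a linear program. Nonlinear coding, the choice of field and a tolerance for errors all leave it unchanged. In general undirected networks, the ratio of connectivity to capacity is at most $4-2/m-2/n$ for $m,n\ge2$, and this value is attained. In directed networks, cycles invalidate the one-path condition of \cite{RL} and preserve the two-path condition.

The following questions are not settled here.
\begin{itemize}
\item When every node of an undirected network is a terminal but only some are sources, Remark~\ref{rem:reverse} covers linear codes only. We do not know whether nonlinear codes can do better.
\item We have no formula for the capacity of undirected networks with relays. By Section~\ref{sec:counter}, it is not always $R^*$.
\item For odd $\lambda$, integrality of the capacities may allow a better guarantee than that of Theorem~\ref{thm:mn}.
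\item The code in Theorem~\ref{thm:three} uses vectors and long delays, whereas the acyclic codes of \cite{RL} are scalar and can be found efficiently. We have not given an efficient construction for networks with cycles.
\end{itemize}

\end{document}
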